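\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\p}{\boldsymbol}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\tb}{\boldsymbol{t}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\betaopt}{\beta_{\sf opt}}

\title{On Locally Decodable Index Codes with\\ One-Way Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
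The locality $r$ of an index code is the number of codeword symbols that a receiver reads per symbol of its message. Call an edge of the side information graph `one-way' if it lies on no directed cycle. Such edges are known to have no effect on the optimal broadcast rate when locality is unconstrained, and also when $r=1$. We show that they matter between these extremes. Consider a long chain of index coding problems, each having a linear code of rate $k$ over a common field, in which every receiver knows the messages of all later problems. For each $r>1$ we construct codes whose rate per problem approaches $k/\zeta(r)$, where $\zeta(r)$ is the positive root of $\zeta=1-e^{-r\zeta}$. We give chains for which, as $k\to\infty$, this rate is optimal among all codes, including non-linear ones, and for which the optimum rises to $kr/(r-1)$ when the one-way edges are deleted. For large $r$, these edges thus cut the relative cost of locality from about $1/r$ to about $e^{-r}$. One-way edges can lower the rate by a factor arbitrarily close to $9/4$ when $r$ is near $1$, and can lower the locality needed for the minimum rate by an unbounded factor. In the other direction, we show that deleting them costs linear codes a factor of at most $\min\{26,r/(r-1)\}$ in rate, and costs general codes at most a doubling of both rate and locality. Finally, we find the exact locality-rate trade-off of a four-receiver problem in which a single one-way edge helps.
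\end{abstract}

\section{Introduction}

In index coding~\cite{BiK,BBJK}, a server sends one codeword to many receivers, each of which wants one message and already holds some of the others. The problem is described by a directed graph with an edge from $i$ to $j$ whenever receiver $i$ holds message $j$. A basic principle of the subject is that coding gains come from the directed cycles of this graph. Tahmasbi, Shahrasbi and Gohari~\cite[Theorems~2 and~3]{TSG} proved that edges lying on no directed cycle can be deleted without changing the capacity region, and that it is optimal to encode the strongly connected components separately; see also~\cite{ArK}. Exceptions are known for non-linear codes with a fixed message size~\cite{AHLSW,TSG}, but they disappear as the messages grow long.

A receiver may be unable to read the whole codeword. Index codes that can be decoded from a few symbols were considered in~\cite{HaL} for random graphs and in~\cite{KSCF} for privacy. Natarajan, Krishnan and Lalitha~\cite{NKL} introduced the function $\beta_G^*(r)$, the best broadcast rate at locality $r$ over all message lengths. They proved that $\beta_G^*(1)$ is the fractional chromatic number of the interference graph, found the whole function for the directed $3$-cycle, and built codes by covering $G$ with cycles and other subgraphs. Later work~\cite{NDKL,NKLD} settled the trade-off for vector linear codes on all directed cycles, and for scalar linear codes when the minrank is one less than the number of receivers.

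The interference graph depends only on the $2$-cycles of $G$. Hence an edge on no directed cycle, which we call a \emph{one-way} edge, is useless at both ends of the trade-off curve. This suggests that locally decodable index codes, too, may be designed one component at a time, as cycle covering does. We show that this is false, even if every component is given an optimal code, and we bound the loss from both sides. We are not aware of earlier results on this question.

\subsection{Contributions and Organization}

After fixing the model (Section~\ref{sec:defn}), we study chains of problems joined by one-way edges. We give a superposition scheme for any chain whose members have linear codes over a common field, and a converse, valid for non-linear codes, which shows that the scheme is asymptotically optimal in the worst case (Section~\ref{sec:chains}). For an explicit family of graphs this yields the limiting trade-off both with and without the one-way edges; see Table~\ref{tab:values}. The same tools show that one-way edges can lower the rate by a factor approaching $9/4$, and the locality of rate-optimal codes by an unbounded factor. We then prove that the gain in rate of linear codes is bounded by an absolute constant, whatever the graph and the locality, and give a bound for general codes that allows some increase in locality (Section~\ref{sec:limits}). Next we determine the exact trade-off of the directed $3$-cycle with a pendant vertex (Section~\ref{sec:pendant}). Section~\ref{sec:conclusion} discusses related problems and open questions.

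{\em Notation:} We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. Vectors are set in bold type. For an index set $T$, $\cb_T$ is the restriction of the vector $\cb$ to $T$, and $C_T=\{\cb_T:\cb\in C\}$ for a linear space $C$.

\begin{table}[!t]
\caption{Limit of $\beta^*(r)/\betaopt$ for the graphs $\Lambda_k$ of Theorem~\ref{thm:chain}}
\label{tab:values}
\centering
\begin{tabular}{l|ccccc}
Locality $r$ & $1.1$ & $1.5$ & $2$ & $3$ & $5$\\ \hline
One-way edges kept & $5.68$ & $1.72$ & $1.255$ & $1.063$ & $1.007$\\
One-way edges deleted & $11$ & $3$ & $2$ & $1.5$ & $1.25$
\end{tabular}
\end{table}

\section{Definitions and Preliminaries} \label{sec:defn}

We use the model of~\cite{NKL}. Let $G$ be a directed graph on a vertex set $\Vc$, and let $K_i$ be the set of out-neighbors of $i$. Receiver $i$ wants $\xb_i\in\Ac^m$ and knows $\xb_{K_i}$, where $\Ac$ is a finite alphabet. An index code maps the messages to a codeword $\cb\in\Ac^\ell$ and specifies fixed sets $R_i\subset[\ell]$ such that $\cb_{R_i}$ and $\xb_{K_i}$ always determine $\xb_i$. Its \emph{rate} is $\beta=\ell/m$ and its \emph{locality} is $\max_i|R_i|/m$.

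The infimum of the rates of codes with locality at most $r$, over all $m$, is $\beta_G^*(r)$. It is convex and non-increasing in $r$~\cite[Lemma~2]{NKL} and does not depend on $\Ac$~\cite[Remark~1]{NKLD}. The same infimum over linear codes over $\Fb_q$ is $\beta^*_{G,q}(r)$, and the infimum over all codes with no locality constraint is $\betaopt(G)$. If the encoder is linear, then $\xb_i$ is a linear function of $(\cb_{R_i},\xb_{K_i})$. Receiver $i$ then needs only the values of $m$ linear forms in $\cb_{R_i}$.

\begin{definition}
An edge of $G$ is \emph{one-way} if it lies on no directed cycle. The graph obtained by deleting all one-way edges is denoted by $G^\circ$.
\end{definition}

If $G_1,\dots,G_n$ are the strongly connected components of $G$, then $G^\circ$ is their disjoint union, and
\begin{equation} \label{eq:trivial}
\beta_G^*(r)\le\beta_{G^\circ}^*(r)\le\sum_{a=1}^n\beta_{G_a}^*(r).
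\end{equation}

\begin{definition}
The \emph{chain} of graphs $G_1,\dots,G_n$ is their disjoint union together with all edges from $G_a$ to $G_{a'}$ for $a<a'$.
\end{definition}

All the added edges are one-way. A chain arises when problems are served in rounds, here numbered backwards, and the receivers of each round know the messages of the past rounds.

\begin{example} \label{ex:pendant}
Let $G$ have four receivers, with $K_1=\{2,4\}$, $K_2=\{3\}$, $K_3=\{1\}$ and $K_4=\varnothing$. The edge $(1,4)$ is one-way. The code
\begin{equation} \label{eq:piggyback}
\cb=(x_1-x_2+x_4,\;x_2-x_3,\;x_3-x_1)
\end{equation}
lets each of the first three receivers decode from one symbol, while the fourth adds all three symbols. The redundancy that gives the cycle its small locality has been reused to carry $x_4$. We show in Section~\ref{sec:pendant} that the minimum rate $3$ needs locality $9/7$ in $G$ and locality $4/3$ in $G^\circ$.
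\end{example}

It is convenient to allow unequal message lengths while constructing codes.

\begin{lemma} \label{lem:unequal}
Suppose a code of length $\ell$ serves each receiver $i$ with a message of length $m_i\ge m$, and $|R_i|\le rm_i$. Then there is a code with equal message lengths, rate $\ell/m$ and locality at most $r$. It is linear if the given code is linear.
\end{lemma}
\begin{proof}
Use the code $\nu=\prod_im_i$ times. Receiver $i$ takes part in $\nu m/m_i$ of these uses. In the others its message is set to zero and it reads nothing.
\end{proof}

\begin{lemma} \label{lem:copies}
If $nG$ is the disjoint union of $n$ copies of $G$, then $\beta^*_{nG}(r)=n\beta_G^*(r)$.
\end{lemma}
\begin{proof}
Separate encoding gives `$\le$'. Conversely, a code for $nG$ with message length $m$ is a code for $G$ with message length $nm$, in which receiver $i$ reads all the symbols read by its $n$ copies.
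\end{proof}

In the converse proofs the messages are independent and uniform, and entropy is measured to the base $|\Ac|$. For $T\subset[\ell]$ and $S\subset\Vc$ let
\begin{equation*}
f(T,S)=H(\cb_T\,|\,\xb_{\Vc\setminus S}).
\end{equation*}
The next lemma contains a local form of the acyclic subgraph bound of~\cite{BBJK}.

\begin{lemma} \label{lem:entropy}
For any index code the following hold.

(i) The function $S\mapsto f(T,S)$ is non-decreasing and submodular, and $f(T,\varnothing)=0$.

(ii) Let $I\subset\Vc\setminus S$ induce an acyclic subgraph, and suppose that $K_v\cap S=\varnothing$ and $R_v\subset T$ for all $v\in I$. Then
\begin{equation*}
f(T,S\cup I)=f(T,S)+|I|m.
\end{equation*}
In particular, $|\bigcup_{v\in I}R_v|\ge|I|m$ for every acyclic set $I$.
\end{lemma}
\begin{proof}
The codeword is a function of the messages, and conditioning does not increase entropy. Submodularity follows from $f(T,S)=H(\cb_T,\xb_{\Vc\setminus S})-m|\Vc\setminus S|$. This proves (i).

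For (ii), first let $I=\{v\}$ and $X=\Vc\setminus(S\cup I)$. As $K_v\subset X$, the pair $(\cb_T,\xb_X)$ determines $\xb_v$. Hence
\begin{equation*}
H(\cb_T|\xb_X)=H(\xb_v,\cb_T|\xb_X)=m+f(T,S).
\end{equation*}
In general, order $I$ so that no vertex knows the message of an earlier one, and add the vertices to $S$ one at a time.
\end{proof}

\section{Locality-Rate Trade-Off of Long Chains} \label{sec:chains}

\subsection{Preliminaries}

The function
\begin{equation} \label{eq:lambda}
\lambda(\delta)=\frac1\delta\ln\frac1{1-\delta}=1+\frac\delta2+\frac{\delta^2}3+\cdots
\end{equation}
increases from $1$ to $\infty$ on $(0,1)$. Let $\zeta$ be its inverse. Thus $\zeta(r)$ is the positive root of $\zeta=1-e^{-r\zeta}$, which is the survival probability of a Poisson branching process of mean $r$.

For $k\ge3$ we define a graph $\Pi_k$, a version of the universal graph for minrank $k$; cf.~\cite{Pee}. Let $q=2^k$. The vertices are the pairs $(P,U)$ of subspaces of $\Fb_q^k$ with $\dim P=1$, $\dim U=k-1$ and $P\not\subset U$. Receiver $(P,U)$ knows the message of another vertex $(P',U')$ if and only if $P'\not\subset U$.

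This problem has a scalar linear code of length $k$. Regard the message of $(P,U)$ as an element of $P$, and send the sum of all the messages. Receiver $(P,U)$ projects the sum onto $P$ along $U$, which removes all the other messages that it does not know. The $k$ pairs formed by a coordinate axis and its complementary coordinate hyperplane span no edge, so $\betaopt(\Pi_k)=k$.

Vertices that share $P$ or share $U$ know each other's messages, and any two hyperplanes miss a common point. Hence $\Pi_k$ is strongly connected. Let $\Lambda_k$ be the chain of $k$ copies of $\Pi_k$. Then $\Lambda_k^\circ=k\Pi_k$, and $\betaopt(\Lambda_k)=\betaopt(\Lambda_k^\circ)=k^2$.

\begin{theorem} \label{thm:chain}
Fix $r>1$.

(i) Let $G$ be the chain of $n$ graphs, each of which has a linear index code of rate at most $k$ over the same field $\Fb_q$. Then
\begin{equation*}
\beta_{G,q}^*(r)\le(1+o(1))\,\frac{nk}{\zeta(r)}\quad\text{as }n\to\infty,
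\end{equation*}
where the $o(1)$ term depends only on $n$ and $r$.

(ii) Among all codes, linear or not,
\begin{equation*}
\lim_{k\to\infty}\frac{\beta^*_{\Lambda_k}(r)}{k^2}=\frac1{\zeta(r)}
\quad\text{and}\quad
\lim_{k\to\infty}\frac{\beta^*_{\Lambda_k^\circ}(r)}{k^2}=\frac r{r-1}.
\end{equation*}
\end{theorem}

\subsection{Proof of achievability for Theorem~\ref{thm:chain}}

We first superpose $w$ levels of data in one array, which we call a \emph{frame}. A decoder for one level knows the higher levels and peels off the lower ones. Within a level we use shifted parities of the kind found in zigzag codes~\cite{TWB} and in coded caching~\cite{MaN,YCTC}. Give $\Ac$ the structure of an abelian group.

\begin{lemma} \label{lem:frame}
Let $w,L,b$ be positive integers with $b>wL$, and let $\Fc_1,\dots,\Fc_w$ be sets of functions $\Ac^L\to\Ac$. There is a finite set $\Tc$, of size $M$ say, such that data
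\begin{equation*}
\yb_1(\tb),\dots,\yb_w(\tb)\in\Ac^L,\quad\zb(\tb)\in\Ac^{b-wL}\quad(\tb\in\Tc)
\end{equation*}
can be encoded into $bM$ symbols with the following properties.

(i) For each $j\in[w]$ and $g\in\Fc_j$, a decoder that knows $\yb_{j+1},\dots,\yb_w$ and $\zb$ can compute all $M$ values $g(\yb_j(\tb))$ from a fixed set of at most $Mb/(b-jL)$ symbols.

(ii) The $bM$ symbols determine $\zb$.

The encoder is linear if $\Ac$ is a field and all the functions are linear.
\end{lemma}
\begin{proof}
Let $s_j=b-jL+1$ and $\Tc=\prod_{j=1}^w\mathbb{Z}_{s_j}^{\Fc_j}$. Let $\p e_{j,g}\in\Tc$ be the unit vector in the coordinate belonging to $g\in\Fc_j$. For $1\le i<s_j$ define
\begin{equation} \label{eq:parity}
p_{j,i}(\tb)=\sum_{g\in\Fc_j}g\big(\yb_j(\tb+i\p e_{j,g})\big),
\end{equation}
and form the length-$b$ vector
\begin{equation*}
\ub_j(\tb)=\big(\p 0_{(j-1)L},\;\yb_j(\tb),\;p_{j,1}(\tb),\dots,p_{j,s_j-1}(\tb)\big).
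\end{equation*}
For each $\tb\in\Tc$ the encoder outputs
\begin{equation*}
\cb(\tb)=\ub_1(\tb)+\dots+\ub_w(\tb)+\big(\p0_{wL},\zb(\tb)\big).
\end{equation*}

The decoder in (i) reads $\cb(\tb)$ for all $\tb$ in the slice $\Tc_0=\{\tb:t_{j,g}=0\}$, that is, $bM/s_j$ symbols. Using what it knows, it obtains $\ub_1+\dots+\ub_j$ on $\Tc_0$. The slice is closed under addition of every unit vector other than $\p e_{j,g}$.

Let $j'<j$, and suppose that $\ub_1,\dots,\ub_{j'-1}$ have already been subtracted on $\Tc_0$. The $j'$-th block of $L$ symbols of the remainder is then $\yb_{j'}(\tb)$. By~\eqref{eq:parity} and the closure property, the values of $\yb_{j'}$ on $\Tc_0$ determine $\ub_{j'}$ on $\Tc_0$, so this term can be subtracted as well. The decoder therefore obtains $\ub_j$, and in particular $\yb_j$, on $\Tc_0$.

For $\tb\in\Tc_0$ it can now compute every term of~\eqref{eq:parity} except the one indexed by $g$, and so it learns $g(\yb_j(\tb+i\p e_{j,g}))$ for $0\le i<s_j$. These points exhaust $\Tc$, which proves (i). For (ii), peel off $\ub_1,\dots,\ub_w$ in the same way on all of $\Tc$.
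\end{proof}

By repeating the frame, $M$ may be replaced by any of its multiples. We record the case of one level for later use.

\begin{lemma} \label{lem:onelevel}
Let $s>1$ be rational and let $\Fc$ be a set of functions $\Ac^L\to\Ac$. For some $M$, any $M$ vectors in $\Ac^L$ can be encoded into $MLs/(s-1)$ symbols so that the $M$ values of any one $g\in\Fc$ can be computed from a fixed set of at most $sM$ symbols. The encoder is linear if the functions are linear.
\end{lemma}
\begin{proof}
The case $L=0$ is trivial. Otherwise choose $\nu$ such that $b=\nu Ls/(s-1)$ is an integer. Group the vectors $\nu$ at a time, and regard each $g$ as $\nu$ functions of a group. Apply Lemma~\ref{lem:frame} with $w=1$, data length $\nu L$ and $\zb=\p0$, and note that $b/(b-\nu L)=s$.
\end{proof}

Apply Lemma~\ref{lem:onelevel} to the length-$k$ code for $\Pi_k$, with $\Fc$ the set of linear forms needed by the receivers, and let $s\uparrow r$. This gives
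\begin{equation} \label{eq:sep_upper}
\beta^*_{\Lambda_k^\circ}(r)\le k^2r/(r-1).
\end{equation}

In a frame the low levels are cheap to read and the high levels are expensive. We equalize the costs by letting each member of a chain occupy each level once, as in Foschini's diagonal layering for multi-antenna channels~\cite{Fos}. Call a receiver a \emph{sink} if it has no side information and its message is known to all the receivers of the chain.

\begin{lemma} \label{lem:stagger}
Let $G_1,\dots,G_n$ have linear codes over $\Fb_q$ with message length $\mu$ and codeword length $L$. For all integers $1\le w<p$, their chain has a linear code with rate and locality
\begin{equation*}
\beta=(n+w-1)\,\frac pw\cdot\frac L\mu,\qquad r\le r_{w,p}:=\frac1w\sum_{j=1}^w\frac p{p-j}.
\end{equation*}
If its length is $\ell$, this code can also carry $(1-w/p)\ell$ message symbols to a sink, whose locality is at most $p/(p-w)$.
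\end{lemma}
\begin{proof}
Use $n+w-1$ frames, numbered $\tau=1-w,\dots,n-1$, with $b=pL$ and a common value of $M$. If $a=\tau+j\in[n]$, level $j$ of frame $\tau$ holds the codewords of $M$ fresh instances of the problem $G_a$, and $\Fc_j$ consists of the linear forms needed by the receivers of $G_a$. The remaining levels are zero. The vectors $\zb(\tb)$ hold the message of the sink, or are zero if there is no sink.

The total length is $\ell=(n+w-1)pLM$. Each $G_a$ occupies each level exactly once, so its message length is $wM\mu$. A receiver of $G_a$ knows $\zb$, and it knows the higher levels of its frames because they belong to later members of the chain. It needs $\mu$ forms in each frame, so by Lemma~\ref{lem:frame}(i) it reads at most $\sum_{j=1}^w\mu Mp/(p-j)$ symbols. The sink reads the whole codeword and uses Lemma~\ref{lem:frame}(ii).
\end{proof}

If $w\to\infty$ with $w/p=\delta$ fixed, then $r_{w,p}$ is a Riemann sum, and
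\begin{equation} \label{eq:riemann}
r_{w,p}\to\frac1\delta\int_0^\delta\frac{du}{1-u}=\lambda(\delta).
\end{equation}
Hence for each rational $\delta\in(0,\zeta(r))$ there are $w,p$ with $w/p=\delta$ and $r_{w,p}\le r$. In part (i) of Theorem~\ref{thm:chain}, repetition and padding give the $n$ codes a common $\mu$ and a common $L\le k\mu$. Lemma~\ref{lem:stagger} then gives rate at most $(n+w-1)k/\delta$. Letting $n\to\infty$ and then $\delta\uparrow\zeta(r)$ proves part (i). Together with~\eqref{eq:sep_upper}, it also proves both upper bounds in part (ii).

\subsection{Proof of converse for Theorem~\ref{thm:chain}}

Throughout this subsection $q=2^k$. The property of $\Pi_k$ that we use is that the receivers which do not know a few random messages form a good sample of all receivers.

\begin{lemma} \label{lem:sampling}
Let $W$ be a uniformly random subspace of $\Fb_q^k$ of a fixed dimension at most $k-2$. Choose a hyperplane $U\supset W$ and then $P\not\subset U$ uniformly. Let $Q$ contain a fraction $\rho$ of the vertices of $\Pi_k$, and let $\rho(W)=\Pr[(P,U)\in Q\,|\,W]$. Then
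\begin{equation*}
\Eb\,|\rho(W)-\rho|\le\frac1{2\sqrt q}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

\begin{lemma} \label{lem:poisson}
Any code of rate $\beta$ and locality at most $r$ for the chain of $n$ copies of $\Pi_k$ satisfies
\begin{equation*}
\frac{n(k-1)}\beta\le1-\Big(1-\frac{nr}\beta\Big)_+^{k-1}+\frac{nk}{2\sqrt q}.
\end{equation*}
\end{lemma}
\begin{proof}
In one copy of $\Pi_k$, choose vertices $v_j=(P_j,U_j)$ for $j=1,\dots,k-1$ in turn, by the rule of Lemma~\ref{lem:sampling} with $W=W_{j-1}:=P_1+\dots+P_{j-1}$. By symmetry, $W_{j-1}$ is a uniformly random subspace of dimension $j-1$. The vertices are distinct and none knows the message of an earlier one, so they form an acyclic set.

For a vertex set $Q$ of density $\rho$, let $\pi_j$ be the probability that $v_1,\dots,v_j\notin Q$. Given $v_1,\dots,v_{j-1}$, the vertex $v_j$ avoids $Q$ with probability $1-\rho(W_{j-1})$. Lemma~\ref{lem:sampling} gives $\pi_j\ge(1-\rho)\pi_{j-1}-1/(2\sqrt q)$, and hence
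\begin{equation} \label{eq:miss}
\pi_{k-1}\ge(1-\rho)^{k-1}-\frac k{2\sqrt q}.
\end{equation}

Make this choice independently in all $n$ copies. The union $I$ of the chosen sets is acyclic in the chain, and $|I|=n(k-1)$. Let $\rho_{a,t}$ be the fraction of receivers in copy $a$ that read $c_t$, and let $\sigma_t=\sum_a\rho_{a,t}$. Lowering one factor in a product of numbers from $[0,1]$ lowers the product by at most the same amount. Also, $\prod_a(1-\rho_{a,t})\ge(1-\sigma_t)_+$. So by~\eqref{eq:miss}, the probability that no receiver in $I$ reads $c_t$ is at least $(1-\sigma_t)_+^{k-1}-nk/(2\sqrt q)$. Lemma~\ref{lem:entropy}(ii) now gives
\begin{equation*}
n(k-1)m\le\sum_{t=1}^\ell\Big(1-(1-\sigma_t)_+^{k-1}+\frac{nk}{2\sqrt q}\Big).
\end{equation*}
The function $\sigma\mapsto(1-\sigma)_+^{k-1}$ is convex and non-increasing, and $\sum_t\sigma_t\le nrm$. Divide by $\ell$ and apply Jensen's inequality.
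\end{proof}

Take $n=k$ and any sequence of codes for $\Lambda_k$ with locality at most $r$ and rates $\beta_k$. Put $\delta_k=k(k-1)/\beta_k\in(0,1]$. Since $q=2^k$, Lemma~\ref{lem:poisson} reads
\begin{equation*}
\delta_k\le1-\Big(1-\frac{r\delta_k}{k-1}\Big)_+^{k-1}+o(1).
\end{equation*}
Every limit point $\delta$ of $(\delta_k)$ satisfies $\delta\le1-e^{-r\delta}$, that is, $\delta\le\zeta(r)$. This proves the first limit in part (ii).

Counting the symbols read is not enough for $\Lambda_k^\circ$, and we must also account for the interference on them. The following bound has the form of the cut-set bound for regenerating codes~\cite{DGWWR}.

\begin{lemma} \label{lem:separate}
Any code of rate $\beta$ and locality at most $r$ for the disjoint union of $\Pi_k$ and $h\ge0$ isolated vertices satisfies
\begin{equation*}
\Big(1-\frac\beta{2\sqrt q}\Big)\Big(\frac1r+\frac{k-2}{\beta-h}\Big)\le1.
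\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:separate}.
\end{proof}

For fixed $r>1$ and $h=O(k)$, it follows that
\begin{equation} \label{eq:sep_lower}
\beta\ge h+(1-o(1))\,\frac{kr}{r-1}\quad\text{as }k\to\infty.
\end{equation}
Indeed, we may assume that $\beta\le h+kr/(r-1)$, and then $\beta/\sqrt q\to0$. The case $h=0$ and Lemma~\ref{lem:copies} give the second limit in part (ii). This completes the proof of Theorem~\ref{thm:chain}.

\subsection{Corollaries and remarks}

As $r\to\infty$ we have $1/\zeta(r)-1\sim e^{-r}$, whereas $r/(r-1)-1\sim1/r$. As $r\to1$, the ratio $r\zeta(r)/(r-1)$ of the two limits tends to $2$. A larger ratio is obtained by filling the frames with messages for sinks.

A code in which the chain has message length $m$ and one sink receives at least $hm$ symbols can serve $h$ sinks with the same rate and locality. To see this, use the code $h$ times, give one use to each sink, and apply Lemma~\ref{lem:unequal}.

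\begin{corollary} \label{cor:ninefourths}
For every $\gamma<9/4$ there are a graph $G$ and $r>1$ such that $\beta^*_{G^\circ}(r)\ge\gamma\,\beta_G^*(r)$.
\end{corollary}
\begin{proof}
Fix an even integer $s\ge2$ and let $r=1+1/s$. Let $G$ be $\Lambda_k$ with $sk^2/2$ sinks. By~\eqref{eq:lambda}, $\lambda(\delta)<1+\delta/(2-2\delta)$. Apply Lemma~\ref{lem:stagger} twice, with $w/p=1/(s+1)$ and with $w/p=3/(s+3)$. By~\eqref{eq:riemann}, for large fixed values of $w$ the two localities are at most $1+1/(2s)$ and $1+3/(2s)$. As $k\to\infty$ the rates are asymptotic to $(s+1)k^2$ and $(s/3+1)k^2$.

Send half of each message of $\Lambda_k$ with each code. The locality is at most $r$, and the rate is asymptotic to $(2s/3+1)k^2$. The first code also carries at least $sk^2m/2$ symbols to a sink with locality $r$, so all the sinks can be served.

The graph $G^\circ$ consists of $k$ disjoint copies of the graph in Lemma~\ref{lem:separate} with $h=sk/2$. By Lemma~\ref{lem:copies} and~\eqref{eq:sep_lower}, $\beta^*_{G^\circ}(r)\ge(3s/2+1-o(1))k^2$. The ratio is at least $(9s+6)/(4s+6)-o(1)$, which exceeds $\gamma$ when $s$ and then $k$ are large.
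\end{proof}

\begin{corollary} \label{cor:locality}
Let $G$ be $\Pi_k$ with $k^2$ sinks. Then $\betaopt(G)=\betaopt(G^\circ)=k^2+k$. In $G$ this rate is achieved with locality at most $1+1/k$. If $\beta^*_{G^\circ}(r)=k^2+k$, then $r\ge(1/2-o(1))k$ as $k\to\infty$.
\end{corollary}
\begin{proof}
Both graphs have an acyclic set of size $k^2+k$, and separate encoding achieves this rate. The claim for $G$ is Lemma~\ref{lem:stagger} with $n=w=1$ and $p=k+1$. For $G^\circ$, let $\beta\downarrow k^2+k$ in Lemma~\ref{lem:separate} with $h=k^2$. This gives $1/r\le2/k+O(k^22^{-k/2})$.
\end{proof}

Any scheme that covers $G$ by strongly connected subgraphs and encodes them separately is also a code for $G^\circ$. The gaps above therefore apply to all such schemes, including the scalar and vector cycle coverings of~\cite{NKL}, whichever codes are used on the subgraphs.

\section{Limits on the Gain from One-Way Edges} \label{sec:limits}

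Let $G$ now be arbitrary. Number its strongly connected components $G_1,\dots,G_n$ so that no receiver of $G_a$ knows a message of $G_1,\dots,G_{a-1}$. We bound the last term of~\eqref{eq:trivial} in terms of the first, with no dependence on $n$.

\subsection{Linear codes}

\begin{theorem} \label{thm:linear}
For every graph $G$, finite field $\Fb_q$ and $r>1$,
\begin{equation*}
\sum_{a=1}^n\beta^*_{G_a,q}(r)\le\min\Big\{26,\frac r{r-1}\Big\}\,\beta^*_{G,q}(r).
\end{equation*}
\end{theorem}

The codes in Theorem~\ref{thm:chain}(ii) and Corollary~\ref{cor:ninefourths} are linear over $\Fb_2$. So for binary codes the constant $26$ cannot be lowered below $9/4$, and the factor $r/(r-1)$ cannot be lowered below $\zeta(r)\,r/(r-1)$.

Fix a linear code for $G$ with message length $m$, length $\ell$ and locality at most $r$. Let $C^a\subset\Fb_q^\ell$ be the space of codewords obtained when the messages of $G_{a+1},\dots,G_n$ are zero. Then $0=C^0\subset C^1\subset\dots\subset C^n$, and the numbers $k_a=\dim C^a/C^{a-1}$ sum to at most $\ell$.

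For a receiver $i$ of $G_a$, let $D_i$ be the span of its $m$ decoding forms, which are supported on $R_i$. For $\varphi\in D_i$, the value $\varphi(\cb)$ is a linear form in $\xb_i$ plus a linear form in $\xb_{K_i}$, and the former is non-zero if $\varphi\ne0$. In particular, $\dim D_i=m$ and every $\varphi\in D_i$ vanishes on $C^{a-1}$.

To serve $G_a$ alone, set all other messages to zero. If receiver $i$ learns $\varphi(\cb)$ for all $\varphi$ in a $d$-dimensional subspace of $D_i$, it learns $d$ independent forms in $\xb_i$. By restricting $\xb_i$ to a suitable $d$-dimensional subspace, we can therefore send it a message of length $d$.

The forms in $D_i$ depend only on the class of $\cb$ in $C^a/C^{a-1}$. Encoding this class by Lemma~\ref{lem:onelevel} and letting $s\uparrow r$ gives $\beta^*_{G_a,q}(r)\le\frac{k_a}m\cdot\frac r{r-1}$. Summing over $a$ proves the bound $r/(r-1)$.

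It remains to prove the bound $26$ for $r=1+\epsilon$ with $0<\epsilon<1/2$. The locality of the fixed code is rational, so after decreasing $r$ if necessary we may assume that $\epsilon$ is rational. We divide the codeword symbols among the components by minimizing submodular functions, as in the theory of principal partitions~\cite{Fuj}.

\begin{lemma} \label{lem:nested}
There are sets $[\ell]=Y_0\supset Y_1\supset\dots\supset Y_n$ such that

(i) the numbers $k_a'=\dim C^a_{Y_a}-\dim C^{a-1}_{Y_a}$, $a\in[n]$, sum to at most $2\epsilon\ell$;

(ii) for $0\le a\le n$, the space $Z^a=\{\cb\in C^a:\cb_{Y_a}=\p0\}$ satisfies $\dim Z^a_B\ge2\epsilon|B|$ for all $B\subset[\ell]\setminus Y_a$.
\end{lemma}
\begin{proof}
We take $Y_a$ to minimize the submodular function $F_a(Y)=\dim C^a_Y-2\epsilon|Y|$, so that $Y_0=[\ell]$. The difference $F_a(Y)-F_{a-1}(Y)=\dim C^a_Y/C_Y^{a-1}$ is non-decreasing in $Y$. Hence for every $Y$,
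\begin{align*}
F_a(Y)&-F_a(Y\cap Y_{a-1})\\
&\ge F_{a-1}(Y)-F_{a-1}(Y\cap Y_{a-1})\\
&\ge F_{a-1}(Y\cup Y_{a-1})-F_{a-1}(Y_{a-1})\ge0,
\end{align*}
and $Y_a$ can be chosen inside $Y_{a-1}$. Next,
\begin{equation*}
k_a'=F_a(Y_a)-F_{a-1}(Y_a)\le F_a(Y_a)-F_{a-1}(Y_{a-1}).
\end{equation*}
Since $F_0(Y_0)=-2\epsilon\ell$ and $F_n(Y_n)\le F_n(\varnothing)=0$, summing gives (i). Finally, $\dim Z_B^a=\dim C^a_{Y_a\cup B}-\dim C^a_{Y_a}$, so (ii) follows from $F_a(Y_a\cup B)\ge F_a(Y_a)$.
\end{proof}

The sets $X_a=Y_{a-1}\setminus Y_a$ are disjoint. The next lemma shows that a receiver of $G_a$ retains much of its decoding ability when it uses $X_a$ and $Y_a$ separately and ignores all other symbols.

\begin{lemma} \label{lem:split}
Let $i$ be a receiver of $G_a$. Let $d_1$ and $d_2$ be the dimensions of the subspaces of $D_i$ supported on $X_a$ and on $Y_a$, respectively. There are $m'\in[m/2,m]$ and $e\in[0,\epsilon m']$ such that
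\begin{equation*}
|R_i\cap X_a|\le d_1+e\quad\text{and}\quad d_1+d_2\ge m'-e.
\end{equation*}
\end{lemma}
\begin{proof}
Let $B=R_i\setminus Y_{a-1}$. Restrict the coefficient vectors of the forms in $D_i$ to $B$, and let $u$ be the dimension of the resulting space. The forms vanish on $Z^{a-1}$, whose vectors are zero on $R_i\setminus B$. So the restrictions annihilate $Z_B^{a-1}$. Lemma~\ref{lem:nested}(ii) gives $u\le(1-2\epsilon)|B|$, and hence $|B|\ge(1+2\epsilon)u$.

The subspace $D'$ of $D_i$ supported on $R'=R_i\cap Y_{a-1}$ has dimension $m'=m-u$. Put $e=|R'|-m'\ge0$. Then
\begin{equation*}
e\le(1+\epsilon)m-(1+2\epsilon)u-m'=\epsilon(m-2u).
\end{equation*}
Thus $u\le m/2$ and $e\le\epsilon m'$. Forcing one coefficient to vanish lowers the dimension of a subspace of $D'$ by at most one. Therefore
\begin{align*}
d_1&\ge m'-|R_i\cap Y_a|=|R_i\cap X_a|-e,\\
d_2&\ge m'-|R_i\cap X_a|.
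\end{align*}
The first inequality and the sum of the two are the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We time-share three linear codes for $G_a$. The last two use Lemma~\ref{lem:onelevel} with $s=1+\epsilon/2$, for which $s/(s-1)=1+2/\epsilon$. All counts are per instance of $\cb$.
\begin{enumerate}
\item Send $\cb_{X_a}$, of length $|X_a|$. Receiver $i$ obtains $d_1$ symbols and reads at most $d_1+e$.
\item Encode the class of $\cb_{Y_a}$ in $C^a_{Y_a}/C^{a-1}_{Y_a}$, using length $(1+2/\epsilon)k_a'$. This class determines the values of the forms in $D_i$ supported on $Y_a$. Receiver $i$ obtains $d_2$ symbols and reads at most $sd_2$.
\item Encode the class of $\cb$ in $C^a/C^{a-1}$, using length $(1+2/\epsilon)k_a$. Receiver $i$ obtains $m$ symbols and reads at most $sm$.
\end{enumerate}
Use these codes on fresh messages with weights $1$, $2$ and $2\epsilon$, which is possible because $\epsilon$ is rational. By Lemma~\ref{lem:split}, receiver $i$ obtains
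\begin{equation*}
d=d_1+2d_2+2\epsilon m\ge m'-e+2\epsilon m\ge(\tfrac12+\epsilon)m
\end{equation*}
symbols. It reads at most $d+e+\epsilon d_2+\epsilon^2m$ symbols. This is at most $(1+\epsilon)d$, because
\begin{equation*}
e\le\epsilon m'\le\epsilon(d_1+d_2+e)\le\epsilon(d_1+d_2)+\epsilon^2m.
\end{equation*}
By Lemma~\ref{lem:nested}(i), the lengths for all the components add up to
\begin{equation*}
\sum_{a=1}^n\Big(|X_a|+\Big(1+\frac2\epsilon\Big)(2k_a'+2\epsilon k_a)\Big)\le(13+6\epsilon)\ell.
\end{equation*}
Lemma~\ref{lem:unequal} now gives
\begin{equation*}
\sum_{a=1}^n\beta^*_{G_a,q}(r)\le\frac{13+6\epsilon}{\frac12+\epsilon}\cdot\frac\ell m\le26\,\frac\ell m.
\end{equation*}
Taking the infimum over the fixed code completes the proof.
\end{proof}

\subsection{Arbitrary codes}

For non-linear codes we do not prove a constant bound at the same locality. We do obtain one if the locality may grow by a constant factor.

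\begin{theorem} \label{thm:general}
For every graph $G$, $r\ge1$ and $s>1$,
\begin{equation*}
\sum_{a=1}^n\beta^*_{G_a}(sr)\le\frac s{s-1}\,\beta_G^*(r).
\end{equation*}
In particular, $\beta^*_{G^\circ}(2r)\le2\beta_G^*(r)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

By Corollary~\ref{cor:locality}, there is no finite $s$ for which the factor $s/(s-1)$ can be replaced by $1$.

\section{Locality-Rate Trade-Off of the $3$-Cycle with a Pendant Vertex} \label{sec:pendant}

If a graph with at most three vertices has a one-way edge, then its strongly connected components are cliques, and $G^\circ$ achieves the minimum rate with locality $1$. So four receivers are needed for a one-way edge to help.

\begin{theorem} \label{thm:pendant}
For the graph $G$ of Example~\ref{ex:pendant} and all $r\ge1$,
\begin{align*}
\beta_G^*(r)&=\max\{(15-7r)/2,\,3\},\\
\beta_{G^\circ}^*(r)&=\max\{7-3r,\,3\}.
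\end{align*}
Hence $\beta_G^*(r)<\beta_{G^\circ}^*(r)$ exactly when $1<r<4/3$.
\end{theorem}

\subsection{Proof of achievability}

Send $x_4$ uncoded together with two of the three differences $x_1-x_2$, $x_2-x_3$, $x_3-x_1$. The receiver whose difference is omitted reads the other two. Using each of the three choices once, as in~\cite{NKL}, gives a code for $G^\circ$ with $m=3$ and $\ell=9$ in which the receivers read $4,4,4,3$ symbols. It achieves $(r,\beta)=(4/3,3)$.

For $G$, use this code twice and the code~\eqref{eq:piggyback} once. Then $m=7$, $\ell=21$, and every receiver reads $9$ symbols, which achieves $(9/7,3)$. Uncoded transmission achieves $(1,4)$ in both graphs. Convexity and monotonicity give both upper bounds.

\subsection{Proof of converse}

Below, $\sum_{ij}$ runs over the three pairs $\{i,j\}\subset[3]$. The sets $\{i,j\}$ and $\{i,j,4\}$ are acyclic in both graphs, so $\beta\ge3$. A symbol read by $z=0,1,2,3$ of the first three receivers lies in $0,2,3,3$ of the sets $R_i\cup R_j$, respectively. We claim that
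\begin{multline*}
2\ell+2\sum_{i=1}^3|R_i|+|R_4|\\
\ge\sum_{ij}\big(|R_i\cup R_j|+|R_i\cup R_j\cup R_4|\big).
\end{multline*}
A symbol outside $R_4$ contributes $2+2z$ to the left side and $0,4,6,6$ to the right. A symbol in $R_4$ contributes $3+2z$ to the left side and $3,5,6,6$ to the right. This proves the claim. By Lemma~\ref{lem:entropy}(ii) the right side is at least $15m$, so $2\beta+7r\ge15$, as required for $G$.

In $G^\circ$ no receiver knows $\xb_4$, and Lemma~\ref{lem:entropy}(ii) gives the stronger bound $|R_i\cup R_j|\ge2m+f(R_i\cup R_j,\{4\})$. Let $T=[\ell]\setminus(R_1\cup R_2\cup R_3)$. Counting symbols again,
\begin{align*}
\ell+\sum_{i=1}^3|R_i|&\ge|T|+\sum_{ij}|R_i\cup R_j|\\
&\ge6m+f(T,\{4\})+\sum_{ij}f(R_i\cup R_j,\{4\})\\
&\ge6m+f([\ell],\{4\})=7m,
\end{align*}
where the last inequality is the subadditivity of entropy. Thus $\beta+3r\ge7$, and Theorem~\ref{thm:pendant} follows.

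\section{Conclusion and Discussion} \label{sec:conclusion}

\subsection*{Relation to other problems}

A single level of a frame can be viewed as a coded caching scheme~\cite{MaN,YCTC}. The data that a decoder reads in its slice play the role of its cache, and the parities form the delivery phase. One-way side information allows the redundant positions of one such scheme to hold the next. The function $\zeta$ has a simple meaning in the converse. If $\nu$ receivers each read $rm$ random symbols out of $\beta m$, with $\nu$ and $\beta$ large, they cover a fraction of about $1-e^{-r\nu/\beta}$ of the codeword. An acyclic set of $\nu$ receivers must cover a fraction $\nu/\beta$. Theorem~\ref{thm:chain} shows that for the chains $\Lambda_k$ this counting condition is asymptotically the only obstruction.

\subsection*{Conclusion}

The reduction of index coding to strongly connected components fails under a locality constraint, already with four receivers. We found the limiting worst-case trade-off of long chains of problems with linear codes, and showed that the largest factor lost by the reduction among binary linear codes lies between $9/4$ and $26$. The graphs $\Pi_k$ and the message lengths in Lemma~\ref{lem:frame} are very large, and we have not tried to reduce them. It remains open to find the best constant in Theorem~\ref{thm:linear}, to decide whether a constant bound at equal locality holds for non-linear codes, and to decide whether the second inequality in~\eqref{eq:trivial} can be strict.

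\appendices

\section{Proof of Lemma~\ref{lem:sampling}} \label{app:sampling}

For a hyperplane $U$, let $\psi(U)=\Pr[(P,U)\in Q\,|\,U]-\rho$. For a uniformly random $U$ we have $\Eb\psi(U)=0$ and $\Eb\psi(U)^2\le1/4$. Given $W$, choose hyperplanes $U,U'\supset W$ independently and uniformly. Then
\begin{equation*}
\Eb(\rho(W)-\rho)^2=\Eb\,\psi(U)\psi(U').
\end{equation*}
At least $q+1$ hyperplanes contain $W$, so $\Pr[U=U']\le1/q$. The law of $(U,U')$ is invariant under the general linear group, which is transitive on hyperplanes and on ordered pairs of distinct hyperplanes. Hence the event $U=U'$ contributes at most $1/(4q)$. The event $U\ne U'$ contributes a positive multiple of
\begin{equation*}
\sum_{U\ne U'}\psi(U)\psi(U')=-\sum_U\psi(U)^2\le0.
\end{equation*}
The lemma follows from the Cauchy--Schwarz inequality.

\section{Proof of Lemma~\ref{lem:separate}} \label{app:separate}

Let $S_0$ be the set of isolated vertices and let $d=k-2$. Note that $\beta\ge k+h$ by Lemma~\ref{lem:entropy}(ii). Choose a uniformly random ordered basis $\p e_1,\dots,\p e_k$ of $\Fb_q^k$. Let $A_j$ be the set of all vertices $(P,U)$ with $P=\langle\p e_j\rangle$, and put
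\begin{align*}
S&=S_0\cup A_1\cup\dots\cup A_d,\\
v&=\big(\langle\p e_{d+1}\rangle,\langle\p e_j:j\ne d+1\rangle\big)\in A_{d+1}.
\end{align*}
Then $v\notin S$ and $K_v\cap S=\varnothing$. Given $\p e_1,\dots,\p e_d$, the set $S$ is fixed, and $v$ is distributed as in Lemma~\ref{lem:sampling} with $W=\langle\p e_1,\dots,\p e_d\rangle$.

Let $\rho_t$ be the fraction of the receivers of $\Pi_k$ that read $c_t$, and number the symbols so that $\rho_1\ge\dots\ge\rho_\ell$. Define
\begin{gather*}
\gamma_t(X)=H(c_t\,|\,c_1,\dots,c_{t-1},\xb_{\Vc\setminus X}),\\
\alpha_t=1-\gamma_t(S_0),\qquad g_t=\Eb\gamma_t(S)-\gamma_t(S_0),
\end{gather*}
where $\Eb$ refers to the choice of the basis. We have $0\le g_t\le\alpha_t\le1$. By the locality constraint and Lemma~\ref{lem:entropy}(ii),
\begin{equation} \label{eq:totals}
\sum_t\rho_t\le rm,\qquad\sum_t\alpha_t=(\beta-h)m.
\end{equation}

Fix $0\le j\le\ell$ and let $T=[j]$. Using the chain rule as in the usual proof of Shearer's lemma~\cite{CGFS}, we get
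\begin{align*}
f(T\cup R_v,S)&\ge f(T,S)+\sum_{t\in R_v\setminus T}\gamma_t(S),\\
f(T\cup R_v,S\cup\{v\})&\le f(T,S\cup A_{d+1})+|R_v\setminus T|.
\end{align*}
The left sides differ by $m$, by Lemma~\ref{lem:entropy}(ii). Hence
\begin{equation} \label{eq:pointwise}
m\le f(T,S\cup A_{d+1})-f(T,S)+\sum_{t\in R_v\setminus T}(1-\gamma_t(S)).
\end{equation}

We take expectations in~\eqref{eq:pointwise}. The sets $A_1,\dots,A_{d+1}$ are exchangeable. So by submodularity, the expected increase of $f(T,\cdot)$ on adding $A_i$ to $S_0\cup A_1\cup\dots\cup A_{i-1}$ is non-increasing in $i$. The increase for $i=d+1$ is thus at most the average of the first $d$ increases, which is $\frac1d\sum_{t\le j}g_t$. Next, conditioning on $\p e_1,\dots,\p e_d$ and using Lemma~\ref{lem:sampling}, we have
\begin{equation*}
\Eb\big[\mathbf 1\{t\in R_v\}(1-\gamma_t(S))\big]\le\rho_t(\alpha_t-g_t)+\frac1{2\sqrt q}.
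\end{equation*}
With $\eta=\beta/(2\sqrt q)$ we conclude that, for $0\le j\le\ell$,
\begin{equation} \label{eq:prefix}
(1-\eta)m\le\frac1d\sum_{t\le j}g_t+\sum_{t>j}\rho_t(\alpha_t-g_t).
\end{equation}

It remains to combine these inequalities. Let $\theta=r/(\beta-h)$ and $\Omega=(1+d\theta)^2$. Put $\Omega_0=0$, $\Omega_{\ell+1}=\Omega$, and
\begin{equation*}
\Omega_t=(1+2d\theta-d\rho_t)_+\quad\text{for }t\in[\ell].
\end{equation*}
This sequence is non-decreasing. Multiply~\eqref{eq:prefix} by $\Omega_{j+1}-\Omega_j$ and sum over $j$ to get
\begin{equation*}
(1-\eta)m\Omega\le\sum_{t=1}^\ell\Big(\frac{\Omega-\Omega_t}d\,g_t+\Omega_t\rho_t(\alpha_t-g_t)\Big).
\end{equation*}
We have $(\Omega-\Omega_t)/d\le\rho_t+d\theta^2$ by the definition of $\Omega_t$, and $\Omega_t\rho_t\le\rho_t+d\theta^2$ because $2\theta\rho_t-\rho_t^2\le\theta^2$. By~\eqref{eq:totals}, the right side is therefore at most
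\begin{equation*}
\sum_t\alpha_t(\rho_t+d\theta^2)\le rm+d\theta^2(\beta-h)m=rm(1+d\theta).
\end{equation*}
Thus $(1-\eta)(1+d\theta)\le r$. Dividing by $r$ gives the lemma.

\section{Proof of Theorem~\ref{thm:general}} \label{app:general}

We separate the components by a covering argument as in~\cite{TSG}, remove the errors by translations as in~\cite{LaE}, and restore locality by Lemma~\ref{lem:onelevel}. We use the following consequence of the covering lemma~\cite[Lemma~3.3]{ElK}. Let $(X,C)$ be finitely valued random variables and let $\delta>0$. For all large $\nu$ there is a list of at most $|\Ac|^{\nu(I(X;C)+\delta)}$ sequences of length $\nu$ with the following property. With probability at least $1/2$, a sequence of $\nu$ independent copies of $X$ is paired with some listed sequence so that every coordinate pair lies in the support of $(X,C)$.

Fix a code for $G$ with length $\ell$, message length $m$ and locality at most $r$. Let $\p w_a$ be the tuple of messages of $G_a$, and let $k_a=I(\p w_a;\cb\,|\,\p w_{a+1},\dots,\p w_n)$. By the chain rule, $\sum_ak_a=H(\cb)\le\ell$.

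For a given $a$, fix values of $\p w_{a+1},\dots,\p w_n$ conditioned on which $I(\p w_a;\cb)\le k_a$. The tuple $\p w_a$ is still uniform. Whenever $(\p w_a,\cb)$ lies in the conditional support, each receiver $i$ of $G_a$ decodes correctly from $\cb_{R_i}$, the fixed values, and its side information within $G_a$.

Apply the covering lemma to this conditional law, and index the list by vectors $\yb\in\Ac^L$, where $L=\lceil\nu(k_a+\delta)\rceil$. At least half of the $\nu$-tuples of values of $\p w_a$ are covered. These tuples form an abelian group of size $2^{O(\nu)}$. A given tuple lies outside $J$ independent random translates of the covered set with probability at most $2^{-J}$. By the union bound, some $O(\nu)$ translates cover the whole group.

The server shifts its messages into the covered set, and names the shift in $O(\log\nu)$ symbols that every receiver reads. The receivers shift their side information accordingly, and undo the shift after decoding. The server then finds the index $\yb$ of a matching sequence of codewords. Receiver $i$ needs $\nu|R_i|$ symbols of this sequence, each of which is a fixed function of $\yb$.

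Encode many such indices by Lemma~\ref{lem:onelevel} with a rational parameter $s'\in(1,s)$. The result is a code for $G_a$ with locality at most $s'r+O(\nu^{-1}\log\nu)$, which is at most $sr$ for large $\nu$. Its rate is at most
\begin{equation*}
\frac{k_a+\delta}m\cdot\frac{s'}{s'-1}+O(\nu^{-1}\log\nu).
\end{equation*}
Let $\nu\to\infty$, $\delta\to0$ and $s'\uparrow s$. Summing over $a$ and taking the infimum over the fixed code proves the theorem.

\begin{thebibliography}{99}

\bibitem{BiK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{TSG} M.~Tahmasbi, A.~Shahrasbi, and A.~Gohari, ``Critical graphs in index coding,'' arXiv:1312.0132.

\bibitem{ArK} F.~Arbabjolfaei and Y.-H. Kim, ``Generalized lexicographic products and the index coding capacity,'' arXiv:1608.03689.

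\bibitem{AHLSW} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{HaL} I.~Haviv and M.~Langberg, ``On linear index coding for random graphs,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{KSCF} M.~Karmoose, L.~Song, M.~Cardone, and C.~Fragouli, ``Privacy in index coding: $k$-limited-access schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{NKL} L.~Natarajan, P.~Krishnan, and V.~Lalitha, ``On locally decodable index codes,'' arXiv:1801.03895.

\bibitem{NDKL} L.~Natarajan, H.~Dau, P.~Krishnan, and V.~Lalitha, ``Locality in index coding for large min-rank,'' arXiv:1901.05908.

\bibitem{NKLD} L.~Natarajan, P.~Krishnan, V.~Lalitha, and H.~Dau, ``Locally decodable index codes,'' arXiv:1910.08745.

\bibitem{Pee} R.~Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol.~16, no.~3, 1996.

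\bibitem{TWB} I.~Tamo, Z.~Wang, and J.~Bruck, ``Zigzag codes: MDS array codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{MaN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{YCTC} Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{Fos} G.~J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol.~1, no.~2, 1996.

\bibitem{DGWWR} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{Fuj} S.~Fujishige, ``Theory of principal partitions revisited,'' in \emph{Research Trends in Combinatorial Optimization}. Springer, 2009.

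\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, 1986.

\bibitem{LaE} M.~Langberg and M.~Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. Allerton Conf.}, 2011.

\bibitem{ElK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
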